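# EXACT ERRORS AND TOWER-TYPE THRESHOLDS FOR MAX POOLING ON POINT CLOUDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

PointNet is known to miss the center-of-mass of $k$-point clouds by a fixed amount, on adversarial clouds whose points nearly collide. We study how far this limitation can be strengthened on compact connected domains in $\mathbb R^d$. We find the exact error, for center-of-mass and for every Wasserstein-continuous function of $k$-element multisets. We then keep the points $\delta$ apart and allow max pooling over $r$-tuples. At bounded width a smaller error survives as $\delta\to0$, and we find it exactly too. For center-of-mass on a ball with $k>4r$, it is $\frac{k-4r}{2k}$ times the diameter. To go slightly below this value, a width of the order of the $(r+1)$-fold iterated logarithm of $1/\delta$ is necessary and sufficient. To make the error arbitrarily small, the number of iterated logarithms is $\Theta(r)$, provided $4r<k=O(r)$.

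## 1 INTRODUCTION

*Limitations for Learning from Point Clouds* (LPC below; see also Bueno & Hylton, 2021) identifies the functions that PointNet (Qi et al., 2017) and DeepSets (Zaheer et al., 2017) can uniformly approximate. Its Theorem 4.2 shows that any Hausdorff-continuous model has uniform error at least $\frac{k-2}{2k}\mathrm{Diam}(\Omega)$ for the center-of-mass of $k$-point clouds in $\Omega$. The proof lets points collide. It leaves open whether the constant is optimal, and how close the points must come before a given network fails.

We study these questions for networks that take maxima over $r$-tuples of points, with PointNet as the case $r=1$. The answers involve numbers $e_v$, the error of an ideal observer who can count the points in a cluster only up to $v$. Let $L_i$ denote the $i$-fold iterated logarithm. For fixed $k,r$ and a compact connected $\Omega\subseteq\mathbb R^d$ with more than one point, our results are as follows.

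1) On all $k$-point clouds, the infimal error of PointNet for a Wasserstein-continuous target is exactly $e_1$ (Theorems 3.3 and 4.1). The constant of LPC is optimal on centrally symmetric domains, but not on an equilateral triangle when $k\ge10$.

2) On $\delta$-separated clouds, bounded width achieves any error above $e_{2r}$. Any error below $e_{2r}$ needs width at least of order $L_{r+1}(1/\delta)$, even with discontinuous features. That width achieves any error above $e_{2r+2}$ (Theorems 3.3 and 4.2). For center-of-mass, $e_{2r+2}<e_{2r}$ whenever $k>4r$, so the number of logarithms is exact.

3) Any positive error on separated clouds is achieved at width $O(L_H(1/\delta))$, where $H\ge2$ always and $H=\Theta(r)$ if $k=O(r)$. The same rates govern approximation of Hausdorff-Lipschitz functions with no separation assumption. On clouds of at most $k$ points, with $k=2r+1$ or $2r+2$, the width needed for accuracy $\epsilon$ is $\Theta(L_{r+1}(1/\epsilon))$ (Theorem 4.4).

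The closest earlier bounds are these. Wagstaff et al. (2019) show that exact representation by max pooling needs width at least $k$. Sarangi et al. (2025) use the Erdős–Szekeres theorem to get a $\log\log N$ lower bound for embeddings that preserve and reflect inclusion among small subsets of an $N$-element set. For $r=1$ our combinatorial problem is that of Dushnik (1950), and its rate $\log\log N$ is due to Spencer (1971). Syed et al. (2026) give lower bounds for *sum* pooling over tuples. Our contributions are the exact errors and the rates for $r\ge2$.

The lower bound uses Ramsey's theorem to make orders on $r$-sets uniform, as in Leeb's canonization theorem (see Reiher et al., 2022). The upper bounds combine Spencer's orders with colorings of shift graphs and a search through dyadic intervals.

## 2 PRELIMINARIES

### 2.1 Max Pooling of Order $r$

Throughout, $\Omega\subseteq\mathbb R^d$ is compact and connected, with more than one point. We keep the notation of LPC. Thus $\mathcal F^k$ and $\mathcal F^{\le k}$ are the nonempty subsets of $\Omega$ with exactly and at most $k$ points, $d_H$ is the Hausdorff metric, and $d_W$ is the 1-Wasserstein metric between empirical measures. Let $\mathcal F^k_\delta\subseteq\mathcal F^k$ consist of the clouds whose points are pairwise at least $\delta$ apart.

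A *model of order $r$ and width $m$* is a map

$$F(A)=\rho\Big(\max_{\boldsymbol a\in A^r}\boldsymbol\varphi(\boldsymbol a)\Big),\qquad \boldsymbol\varphi:\Omega^r\to\mathbb R^m,\quad \rho:\mathbb R^m\to V,$$

where $V$ is a Euclidean space and $\boldsymbol\varphi,\rho$ are arbitrary functions. The componentwise maximum is the *pooled vector* of $A$. We call $F$ a *network* if $\boldsymbol\varphi$ and $\rho$ are one-hidden-layer networks, of any size, with a fixed continuous non-polynomial activation. Errors are always suprema over the stated family of clouds.

This is the max version of Janossy pooling (Murphy et al., 2019). For example, the diameter is a model of order 2 and width 1. Networks of every order are $d_H$-continuous, so the bound of LPC applies to all of them.

We set $L_0(x)=x$ and $L_{i+1}(x)=\max\{1,\log_2L_i(x)\}$. We write $\exp_i$ for the $i$-fold iterate of $x\mapsto2^x$, and put

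$$H=H(k,r)=2+\big\lfloor r\,2^{-9-36k/r}\big\rfloor .$$

Constants in width bounds may depend on $\Omega$, $k$ and $r$.

### 2.2 Counting up to $v$

Let $\mathcal M^k$ be the compact space of $k$-element multisets in $\Omega$, with the metric $d_W$. It contains $\mathcal F^k$ as a dense subset. A *target* is a continuous map $\Psi:\mathcal M^k\to V$. By Corollary 3.5 of LPC, targets are exactly what DeepSets can uniformly approximate on $\mathcal F^k$. The center-of-mass $\mathrm{Cent}$ is one.

Two multisets are *$v$-equivalent* if their multiplicities agree at every point after being capped at $v$. Each equivalence class is finite. Writing $\mathrm{rad}$ for the radius of the smallest enclosing ball, define

$$e_v(\Psi)=\sup\{\mathrm{rad}\,\Psi(\mathcal C)\ :\ \mathcal C\text{ a }v\text{-equivalence class}\}.$$

Note that 1-equivalence means having the same support, and that $e_k=0$.

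### 2.3 From Grids to Networks

A *grid of mesh $\tau$* is a translate of the standard partition of $\mathbb R^d$ into half-open cubes of side $\tau$. A *grid model* is a model in which $\boldsymbol\varphi(\boldsymbol a)$ depends only on the cubes containing the entries of $\boldsymbol a$. The next lemma uses the standard device of shifted grids. It is proved in the appendix, as are the other lemmas of this section.

**Lemma 2.1.** *Let $\mathcal A\subseteq\mathcal F^{\le k}$ and $\Psi:\mathcal A\to V$. Suppose that every grid of mesh $\tau$ has a grid model of order $r$ and width $m$ with error at most $e$ on $\mathcal A$. Then for every $\eta>0$, some network of order $r$ and width $(kd+1)(m+1)$ has error at most $e+\eta$ on $\mathcal A$.*

### 2.4 Queries and Plans

Let $X$ be a finite set. A *query of arity $a$* is a linear order on $X^a$. Its *answer* on a nonempty $B\subseteq X$ is the largest element of $B^a$. We describe queries by their preferences. Tuples that fail the stated conditions rank last, and remaining ties are broken in a fixed way.

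A *plan* is a sequence of queries of prescribed arities, each of which may depend on the earlier answers. Its *cost* is the sum of the arities. It *finds* $x$ if $x$ is the first entry of its last answer.

**Lemma 2.2.** *For every plan of cost at most $r$ there is a query of arity $r$ whose answer, on every $B$, begins with the concatenated answers of the plan.*

We also use two classical constructions.

**Lemma 2.3** (Spencer, 1971). *If $|X|=N$, there are $O_k(L_2(N))$ queries of arity 1 such that, whenever $x\in B\subseteq X$ and $|B|\le k$, one of them has answer $x$ on $B$.*

**Lemma 2.4** (Erdős & Hajnal, 1968; Cole & Vishkin, 1986). *There is a coloring $c$ of the increasing $r$-tuples from $\{1,\dots,N\}$, with $O_r(L_{r-1}(N))$ colors, such that $c(x_1,\dots,x_r)\ne c(x_2,\dots,x_{r+1})$ whenever $x_1<\dots<x_{r+1}$.*

## 3 MAIN RESULTS

### 3.1 Exposing the Points of a Finite Set

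Given a family of queries, let $U(B)\subseteq B$ be the set of all entries of their answers on $B$. The family is *$v$-exposing* if $|U(B)|\ge\min\{|B|,v\}$ whenever $1\le|B|\le k$. The answers then determine $\min\{|B|,v\}$, which equals $\min\{|U(B)|,v\}$. If $v\ge k$, they determine $B$.

**Theorem 3.1** (Exposing Theorem). *On a set of $N$ elements, there are families of queries of arity $r$ that are*

*(a) $2r$-exposing, of size $2$;*

*(b) $(2r+2)$-exposing, of size $O(L_{r+1}(N))$;*

*(c) $k$-exposing, of size $O(L_H(N))$.*

*Proof of (a) and (b).* Let $X=\{1,\dots,N\}$ and $B=\{x_1<x_2<\cdots\}$. Ask for the smallest point, then the next smallest, and so on, $r$ times. By Lemma 2.2 this plan is a single query of arity $r$. Together with its mirror image, it proves (a).

For (b), it suffices by symmetry to add queries that expose $x_{r+1}$ when $|B|>r$. Take the coloring $c$ of Lemma 2.4. Apply Lemma 2.3 to its set of colors, with $k^r$ in place of $k$, to get $O(L_{r+1}(N))$ orders on the colors. For each order, ask for an increasing $r$-tuple of highest color and, subject to that, of smallest last entry.

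One of these orders ranks $c(x_2,\dots,x_{r+1})$ highest among the colors occurring in $B$. The corresponding answer has this color, and its last entry is at most $x_{r+1}$. It is not $(x_1,\dots,x_r)$, which has a different color. So its last entry is $x_{r+1}$. $\square$

For (c), a plan must move past many points at a cost much smaller than their number. Let $X=\{0,\dots,2^n-1\}$. A *dyadic interval* is a subset of the form $\{j2^\ell,\dots,(j+1)2^\ell-1\}$. Any two are nested or disjoint.

The complement of a dyadic interval $I$ splits into maximal dyadic intervals, which we call *$I$-blocks*. They are the siblings of $I$ and of its ancestors. When $I=\{a\}$ we speak of $a$-blocks, and there are exactly $n$ of them.

Fix an integer $\lambda\ge1$, and put $t=4^\lambda$ and $G=t^3$.

**Lemma 3.2** (Skipping Lemma). *There is a list of $O_{k,\lambda}(1)$ plans with the following property. Let $|B|\le k$, let $I$ be a dyadic interval with $|B\cap I|\ge G$, and let $E$ be the number of points of $B$ to the left of $I$. Then some plan in the list, of cost at most $3E/\lambda+G$, finds a point of $B\cap I$.*

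*Proof.* We start with a pigeonhole fact. Suppose some nonnegative integers have sum at most $S$, and $u(g)$ of them are at least $g$. Then $\sum_{g\ge1}u(g)\le S$. Hence every set $\Gamma$ of positive integers with $\sum_{g\in\Gamma}1/g\ge\lambda$ contains a $g$ with

$$g\,u(g)\le S/\lambda.\tag{1}$$

Both $\Gamma=\{1,\dots,t\}$ and $\Gamma=\{t^2+1,\dots,t^3\}$ qualify.

Let $J_1,\dots,J_p$ be the $I$-blocks to the left of $I$, in order, and let $s_i=|B\cap J_i|$. Together with $I$ they tile $\{0,\dots,\max I\}$. By (1), choose $g\in(t^2,t^3]$ with

$$g\cdot\#\{i:s_i\ge g\}\le E/\lambda .$$

The plan keeps a threshold $z$, initially $0$, which is always the left endpoint of a tile. It alternates between two steps.

*Entering a tile.* Ask for $g$ distinct points, all at least $z$. Prefer tuples whose smallest enclosing dyadic interval $D$ has the smallest right endpoint and, subject to that, the smallest length.

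Let $J$ be the first tile from $z$ onward that holds at least $g$ points of $B$. It exists because $I$ qualifies. We claim that the answer lies in $J$. Comparison with a tuple inside $J$ gives $\max D\le\max J$. So if $D$ lies in a tile, that tile is $J$. Otherwise $D$ strictly contains a tile, and therefore strictly contains $I$. This forces $J=I$ and $\max D=\max I$. But then a tuple inside $I$ would have been preferred. The claim follows.

If $J=I$, the plan stops.

*Leaving a tile.* Suppose $J=J_i$, and let $a\in J_i$ be the first entry of the answer. Consider the $a$-blocks to the right of $a$, in order. First come those inside $J_i$. The next is the sibling $J'$ of $J_i$, which contains $I$.

By (1), choose $g'\le t$ with $g'u\le s_i/\lambda$, where $u$ is the number of these blocks inside $J_i$ that hold at least $g'$ points of $B$. Now make $u+1$ queries of arity $g'$. Each asks for $g'$ distinct points in a common $a$-block. The block must lie to the right of $a$ and of the blocks already returned in this step, and the leftmost such block is preferred.

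Since $J'$ holds at least $G\ge g'$ points, the last answer identifies $J'$. Set $z=\min J'=\max J_i+1$. As $s_i>t^2\ge\lambda t$, this step costs

$$g'(u+1)\le s_i/\lambda+t\le2s_i/\lambda .$$

The entering steps cost at most $E/\lambda+G$ in total, and the leaving steps at most $2E/\lambda$. The plan is determined by $g$, the number of steps, and the pairs $(g',u)$. The number of possibilities for these data is bounded in terms of $k$ and $\lambda$. $\square$

*Proof of Theorem 3.1(c).* We prove the following by induction on $h\ge0$.

> On every $N$-element set there is a list of $O_{k,\lambda,h}(L_{h+2}(N))$ plans such that, whenever $x\in B$ and $|B|\le k$, one of them finds $x$ at cost at most $3|B|/\lambda+2Gh+1$.

The case $h=0$ is Lemma 2.3. Let $h\ge1$, and enlarge the ground set to $\{0,\dots,2^n-1\}$ with $n=\lceil L_1(N)\rceil$. If $|B|\le G$, list the points from the left until $x$ is reached.

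Otherwise let $I$ be the smallest dyadic interval that contains $x$ and holds at least $G$ points of $B$. Let $E$ be the smaller of the numbers of points of $B$ to the left and to the right of $I$. Lemma 3.2, or its mirror image, finds some $a\in B\cap I$ at cost at most $3E/\lambda+G$. If $a=x$ we stop.

If not, let $B'$ consist of the points of $B$ strictly on the same side of $a$ as $x$. Then $|B'|\le|B|-E$. Let $\pi(y)$ be the $a$-block containing $y$. The block $\pi(x)$ is a dyadic interval that contains $x$ but not $a$. It is therefore a proper subinterval of $I$, and holds fewer than $G$ points of $B$.

Apply the induction hypothesis on the set of $n$ blocks, to the subset $\pi(B')$ and its element $\pi(x)$. Each query of the resulting plan can be run on $B$: admit only tuples on the chosen side of $a$, and rank them by their images under $\pi$. This identifies the block $\pi(x)$. Finally, list the points of that block from the left until $x$ is reached. The total cost is at most

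$$\Big(\frac{3E}\lambda+G\Big)+\Big(\frac{3(|B|-E)}\lambda+2G(h-1)+1\Big)+G=\frac{3|B|}\lambda+2Gh+1 .$$

The plan is determined by boundedly many choices and by one of $O(L_{h+1}(n))=O(L_{h+2}(N))$ plans on the blocks. This completes the induction.

Now take $h=H-2$. If $h=0$, Lemma 2.3 already proves (c). Otherwise $r\ge2^9$, and we take $\lambda=\lceil6k/r\rceil$. Then $G\le2^{6+36k/r}$, so the cost is at most $r/2+r/4+1\le r$. Discard the plans of larger cost and apply Lemma 2.2 to the rest. $\square$

### 3.2 Approximation on Point Clouds

**Theorem 3.3.** *Let $\Psi$ be a target and $\eta>0$. Some PointNet has error at most $e_1(\Psi)+\eta$ on $\mathcal F^k$. Moreover, there is a $C=C(\Omega,k,r,\Psi,\eta)$ such that, for every $0<\delta<1$, networks of order $r$ achieve on $\mathcal F^k_\delta$*

*(a) error at most $e_{2r}(\Psi)+\eta$ with width at most $C$;*

*(b) error at most $e_{2r+2}(\Psi)+\eta$ with width at most $C\,L_{r+1}(1/\delta)$;*

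*(c) error at most $\eta$ with width at most $C\,L_H(1/\delta)$.*

*Proof.* Choose $\gamma>0$ so that $\Psi$ varies by at most $\eta/2$ between multisets at distance at most $\gamma$. Suppose $\Omega$ is partitioned into cells $Q$ of diameter at most $\gamma$, each with a chosen point $p_Q\in Q$.

Moving the points of $A\cap Q$ to $p_Q$, for every $Q$, gives a multiset within $\gamma$ of $A$. Its $v$-equivalence class $\mathcal C$ is determined by the numbers $\min\{|A\cap Q|,v\}$. If the pooled vector determines these numbers, let $\rho$ output the center of the smallest ball containing $\Psi(\mathcal C)$. The error is then at most $e_v(\Psi)+\eta/2$. By Lemma 2.1 it suffices to construct such features on every grid of a suitable mesh.

For the first assertion, take mesh $\gamma/\sqrt d$, let the cubes be the cells, and use their indicator functions as features. This gives $v=1$.

For (a)–(c), take mesh $\min\{\delta,\gamma\}/(2\sqrt d)$. Distinct points of a cloud in $\mathcal F^k_\delta$ then lie in distinct cubes. Group the cubes into cubical cells with side between $\gamma/(2\sqrt d)$ and $\gamma/\sqrt d$. Boundedly many cells meet $\Omega$, and each consists of $N=O(\delta^{-d})$ cubes.

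On the cubes of each cell $Q$, take a $v$-exposing family from Theorem 3.1. Turn each query into a feature, equal to the positive integer rank of the tuple of cubes if all of them lie in $Q$, and to $0$ otherwise. The pooled values are $0$ if $A\cap Q$ is empty, and otherwise they reveal the answers. So they determine $\min\{|A\cap Q|,v\}$. Taking $v=2r$, $2r+2$ and $k$ gives the three claims, since $L_i(N)=O(L_i(1/\delta))$ for $i\ge1$. $\square$

## 4 LIMITATIONS OF MAX POOLING

When points may collide, the argument of LPC extends directly and shows that $e_1$ is the exact error.

**Theorem 4.1.** *For every target $\Psi$, each $d_H$-continuous $F:\mathcal F^{\le k}\to V$ has error at least $e_1(\Psi)$ on $\mathcal F^k$.*

*Proof.* Let $e$ be the error, and let $\nu\in\mathcal M^k$ have support $S$. Splitting the repeated points of $\nu$ gives $k$-point clouds that converge to $\nu$ in $d_W$ and to $S$ in $d_H$. Hence $\|F(S)-\Psi(\nu)\|\le e$. This holds for every $\nu$ with support $S$, so the image of that class has radius at most $e$. $\square$

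On separated clouds this argument is unavailable, and Theorem 3.3(c) shows that wide networks do succeed. The next result says how wide they must be.

**Theorem 4.2.** *For every target $\Psi$ and $\eta>0$ there are $c,\delta_0>0$ such that, for $\delta<\delta_0$, every model of order $r$ and width $m\le c\,L_{r+1}(1/\delta)$ has error at least $e_{2r}(\Psi)-\eta$ on $\mathcal F^k_\delta$. No continuity is assumed.*

We use the Ramsey bound of Erdős & Rado (1952) in the following form. For $n\ge s\ge2$ there is a $C$ such that, for all $q\ge2$, every $q$-coloring of the $s$-subsets of a set of size at least $\exp_{s-1}(Cq^2)$ is constant on the $s$-subsets of some $n$-element set.

**Lemma 4.3** (Hiding Lemma). *There is a $C=C(k,r)$ with the following property. Let $N\ge\exp_{r+1}(Cm)$ and $j\le k$. Let $y_i(t)$, for $1\le i\le j$ and $1\le t\le N$, be distinct points of $\Omega$, and let $1\le n_i\le k$. Then for every $\boldsymbol\varphi:\Omega^r\to\mathbb R^m$ there are sets*

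$$K_i\subseteq Y_i\subseteq\{y_i(1),\dots,y_i(N)\},\qquad|Y_i|=n_i,\quad|K_i|=\min\{n_i,2r\},$$

*such that all clouds $A$ with $\bigcup_iK_i\subseteq A\subseteq\bigcup_iY_i$ have the same pooled vector.*

*Proof.* For each feature $\varphi_b$, order the $r$-element sets $T$ of the given points by $\max_{T^r}\varphi_b$, breaking ties in a fixed way.

Color each set of indices $t_0<\dots<t_r$ as follows. For every feature and every word $(i_0,\dots,i_r)\in\{1,\dots,j\}^{r+1}$, consider the sequence $y_{i_0}(t_0),\dots,y_{i_r}(t_r)$, and record the position omitted by its highest $r$-subset. There are at most $(r+1)^{mk^{r+1}}$ colors. For suitable $C$, the Ramsey bound gives a monochromatic set of $k^2+r$ indices.

From this set take successive groups of $n_1,\dots,n_j$ indices. Let $Y_i$ consist of the points $y_i(t)$ with $t$ in the $i$-th group, and order $Y=\bigcup_iY_i$ by index. Let $K_i$ consist of the first $r$ and the last $r$ points of $Y_i$, or all of $Y_i$ if $n_i\le2r$. If $|Y|\le r$ there is nothing to prove.

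Fix a feature, and let $T$ be its highest $r$-subset of $Y$. For $y\in Y_i\setminus T$, the highest $r$-subset of $T\cup\{y\}$ is $T$, so the omitted position is that of $y$. The word of $T\cup\{y\}$ is nondecreasing, so it depends only on $T$ and $i$. By monochromaticity, the position of $y$ in $T\cup\{y\}$ is therefore the same for all $y\in Y_i\setminus T$.

Thus no point of $T$ lies between two points of $Y_i\setminus T$. So $T\cap Y_i$ is the union of an initial and a final segment of $Y_i$. Since $|T|=r$, it lies in $K_i$. Every feature therefore attains its maximum over $Y^r$ on a tuple from $\bigcup_iK_i$, which proves the lemma. $\square$

*Proof of Theorem 4.2.* We may assume $e_{2r}(\Psi)>\eta$. Choose a $2r$-equivalence class $\mathcal C$ with $\mathrm{rad}\,\Psi(\mathcal C)\ge e_{2r}(\Psi)-\eta/2$. Let $p_1,\dots,p_j$ be the common support of its members, so that $j\ge2$. Call $i$ *heavy* if $p_i$ has multiplicity at least $2r$. This does not depend on the member of $\mathcal C$, and neither do the multiplicities of the other points.

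Choose $\gamma>0$ so that the $p_i$ are at least $3\gamma$ apart and $\Psi$ varies by at most $\eta/2$ over distance $\gamma$. Let $N=\lfloor\gamma/\delta\rfloor$. Since $\Omega$ is connected, there are points $y_i(t)\in\Omega$ with $\|y_i(t)-p_i\|=t\delta$ for $1\le t\le N$. They are pairwise at least $\delta$ apart.

For small enough $c$ and $\delta_0$ we have $N\ge\exp_{r+1}(Cm)$. Apply Lemma 4.3, with $n_i=k$ for heavy $i$ and $n_i$ equal to the multiplicity of $p_i$ otherwise.

For each $\nu\in\mathcal C$, choose a cloud $A_\nu$ between $\bigcup_iK_i$ and $\bigcup_iY_i$ that has as many points in $Y_i$ as $\nu$ has at $p_i$. Then $A_\nu\in\mathcal F^k_\delta$ and $d_W(A_\nu,\nu)\le\gamma$. The model gives all these clouds the same output. That output is at least $\mathrm{rad}\,\Psi(\mathcal C)$ away from some $\Psi(\nu)$, and hence at least $e_{2r}(\Psi)-\eta$ away from $\Psi(A_\nu)$. $\square$

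The same tools give widths for universal approximation at bounded cardinality. Let $W_r(k,\epsilon)$ be the least width at which networks of order $r$ approximate every 1-Lipschitz real function on $(\mathcal F^{\le k},d_H)$ to within $\epsilon$.

**Theorem 4.4.** *As $\epsilon\to0$, the width $W_r(k,\epsilon)$ is bounded if $k\le2r$, and is $\Theta(L_{r+1}(1/\epsilon))$ if $k\in\{2r+1,2r+2\}$. For every $k>2r$ it lies between $c\,L_{r+1}(1/\epsilon)$ and $C\,L_H(1/\epsilon)$, for some constants $c,C>0$.*

*Proof.* For the upper bounds, take a grid of mesh $\epsilon/(2\sqrt d)$, and choose a point of $\Omega$ in each of the $O(\epsilon^{-d})$ cubes that meet $\Omega$. A $k$-exposing family on these cubes, turned into rank features, determines the occupied cubes. Evaluating the function at their chosen points gives error at most $\epsilon/2$. Now apply Lemma 2.1 and the appropriate part of Theorem 3.1.

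For the lower bound, let $k>2r$ and take the $2r$-center radius

$$f(A)=\min_{S\in\mathcal F^{\le2r}}d_H(A,S),$$

which is 1-Lipschitz. Put $\delta=5\epsilon$. By connectedness, $\Omega$ contains $N=\lfloor\mathrm{Diam}(\Omega)/\delta\rfloor$ points that are pairwise at least $\delta$ apart. If $N\ge\exp_{r+1}(Cm)$, Lemma 4.3 with $j=1$ gives sets $K\subset Y$ of sizes $2r$ and $2r+1$ with the same pooled vector.

We have $f(K)=0$. For any $S$ of size at most $2r$, two points of $Y$ share a nearest point in $S$, so $f(Y)\ge\delta/2$. The error is thus at least $\delta/4>\epsilon$. $\square$

## 5 EXAMPLES

We now return to center-of-mass. Let $R_j$ be the supremum of $\mathrm{rad}\,S$ over $j$-point subsets $S\subseteq\Omega$.

**Corollary 5.1.** *For center-of-mass, with an empty maximum read as $0$,*

$$e_v=\max_{2\le j\le k/v}\Big(1-\frac{vj}k\Big)R_j .$$

*Fix $\epsilon>0$. As $\delta\to0$, the least width of an order-$r$ network with error at most $\epsilon$ on $\mathcal F^k_\delta$ is*

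- *bounded, if $\epsilon>e_{2r}$;*
- *$\Theta(L_{r+1}(1/\delta))$, if $e_{2r+2}<\epsilon<e_{2r}$, a range that is nonempty exactly when $k>4r$;*
- *between constant multiples of $L_{r+1}(1/\delta)$ and $L_H(1/\delta)$, for every $\epsilon<e_{2r}$.*

*Proof.* Consider a class in which $p_1,\dots,p_j$ have multiplicity at least $v$ and the other points have total multiplicity $\ell$. If $j\le1$ the class has one member. Otherwise its members distribute $u=k-vj-\ell$ extra points freely among the $p_i$. Their centers of mass lie in a translate of $\frac uk\,\mathrm{conv}\{p_1,\dots,p_j\}$ and include its vertices. Their radius is therefore $\frac uk\,\mathrm{rad}\{p_1,\dots,p_j\}$. Taking $\ell=0$ and optimizing gives the formula.

The formula shows that $e_v>0$ exactly when $k>2v$, and that $e_v$ strictly decreases while it is positive. The rest follows from Theorems 3.3 and 4.2. $\square$

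If $\Omega$ is centrally symmetric, then $R_j=\mathrm{Diam}(\Omega)/2$ for $j\ge2$, so

$$e_v=\frac{\max\{k-2v,0\}}{2k}\,\mathrm{Diam}(\Omega).$$

The case $v=1$ shows that the constant of LPC cannot be improved on such domains. On an equilateral triangle of side 1, the term $j=3$ equals $(1-3/k)/\sqrt3$. This exceeds $\frac{k-2}{2k}$ for $k\ge10$.

The experiment in LPC uses 10-point clouds in the unit disk. Without separation, the infimal error there is $0.8$ at every order. With separation $\delta\to0$, our bounds match at every order:

| Order $r$ | Infimal error at bounded width | Width for any smaller positive error |
|---|---|---|
| $1$ | $0.6$ | $\Theta(\log\log(1/\delta))$ |
| $2$ | $0.2$ | $\Theta(\log\log\log(1/\delta))$ |
| $\ge3$ | $0$ | not applicable |

## 6 CONCLUSIONS AND FUTURE WORK

Continuity limits max pooling to detecting whether a tight cluster is occupied. If collisions are excluded, or continuity is dropped, bounded width still limits pooling of order $r$ to counting a cluster up to $2r$. For $k>4r$, the resulting adversarial examples for center-of-mass exist at separation $1/\exp_{r+1}(O(m))$, and the height of this tower cannot be lowered. These results concern the pooled width only. The networks $\boldsymbol\varphi$ and $\rho$ in our constructions may be very large.

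One gap remains. For $r\ge2$ and $k>4r+4$, we have not determined the exact width needed to make the center-of-mass error arbitrarily small. When $k=O(r)$ our bounds fix the number of logarithms up to a constant factor, which we have not optimized. When $k$ is much larger than $r$ they leave the range from $L_{r+1}$ to $L_2$ open. Does pooling over pairs beat PointNet's $\log\log$ rate for every fixed $k$? Can several rounds of pooling raise the height of the tower?

## A APPENDIX

*Proof of Lemma 2.1.* Put $\theta=\tau/(2(kd+1))$. For $s=0,\dots,kd$, translate the standard grid by $2s\theta(1,\dots,1)$, and let $F_s$ be the given model for that grid. Let $b_s(x)$ be the distance from $x$ to the walls of grid $s$.

Each coordinate of a point is at distance less than $\theta$ from a wall for at most one $s$. A cloud $A\in\mathcal F^{\le k}$ has at most $kd$ coordinates, so some $s$ satisfies $\min_Ab_s\ge\theta$.

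Let $\Omega_s=\{x\in\Omega:b_s(x)\ge\theta/2\}$. The features of $F_s$ are locally constant on the compact set $\Omega_s^r$, so Tietze's theorem extends them continuously to $\Omega^r$. The model $F_s$ has finitely many pooled vectors, so its outer map can be replaced by a continuous one with the same values on them. The resulting continuous model $\tilde F_s$ equals $F_s$ on clouds in $\Omega_s$.

Add the feature $\boldsymbol a\mapsto-b_s(a_1)$. Its pooled value gives the weight $w_s(A)=\max\{0,\min_Ab_s-\theta/2\}$. Define

$$F=\frac{\sum_sw_s\tilde F_s}{\max\{\theta/2,\ \sum_sw_s\}} .$$

This model has width $(kd+1)(m+1)$ and continuous inner and outer maps. On $\mathcal F^{\le k}$ we have $\sum_sw_s\ge\theta/2$, and $w_s(A)>0$ implies $A\subseteq\Omega_s$. So $F(A)$ is a convex combination of the $F_s(A)$, and its error on $\mathcal A$ is at most $e$.

One-hidden-layer networks with a continuous non-polynomial activation approximate continuous functions uniformly on compact sets (Leshno et al., 1993). Apply this to the inner map on $\Omega^r$, and to the outer map on a compact neighborhood of the pooled vectors. Since the maximum is 1-Lipschitz in the uniform norm, the added error can be kept below $\eta$. $\square$

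*Proof of Lemma 2.2.* Pad the plan to cost $r$, and split each $r$-tuple into parts according to the arities. Compare two tuples at the first part in which they differ, using the query that the plan would ask after receiving their common earlier parts. This is a linear order. Its largest element in $B^r$ is obtained by maximizing one part at a time, which is what the plan does. $\square$

*Proof of Lemma 2.3.* Embed $X$ in $\{0,1\}^n$ with $n=\lceil L_1(N)\rceil$. For $\omega\in\{0,1\}^n$, order $X$ lexicographically by $x\oplus\omega$. A point $x$ is largest in $B$ if $x\oplus\omega$ has a 1 at every position where $x$ first differs from another point of $B$. This prescribes at most $k$ bits of $\omega$.

There are at most $(2n+1)^k$ prescriptions, and a random $\omega$ satisfies each with probability at least $2^{-k}$. By the union bound, some collection of $O_k(\log(2n+1))$ vectors $\omega$ contains one that satisfies each prescription. $\square$

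*Proof of Lemma 2.4.* For $r=1$ use $c(x)=x$. Given a suitable coloring $c$ of $r$-tuples with $M$ colors, write the colors in binary. Color $(x_1,\dots,x_{r+1})$ by a pair $(\ell,b)$, where $\ell$ is the first position at which $c(x_1,\dots,x_r)$ and $c(x_2,\dots,x_{r+1})$ differ, and $b$ is the bit of the former at that position.

If $(x_2,\dots,x_{r+2})$ receives the same position $\ell$, its bit is that of $c(x_2,\dots,x_{r+1})$, which differs from $b$. So the new coloring is suitable. It uses at most $2\lceil L_1(M)\rceil$ colors, and induction gives the bound. $\square$
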